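# A periodic–isometric splitting theorem for asymptotically strict pseudocontractions in the intermediate sense with bounded orbits in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be an asymptotically $\lambda$-strict pseudocontraction in the intermediate sense, $0\le\lambda<1$, on a closed convex subset of a Euclidean space, and suppose that $S$ has a bounded orbit. Continuity is not assumed. We prove that the iterates of $S$ are asymptotic to those of a Lipschitz mapping with convex range $K$, and that on $K$ this mapping is the orthogonal direct product of a periodic mapping and a linear isometry. The same holds in a Hilbert space if all orbits are relatively compact and their cluster points span a finite-dimensional subspace. The main tool is a constant rank theorem for strict pseudocontractions with strictly pseudocontractive inverse. In finite dimensions we deduce a description of the surjective mappings of the class on compact convex sets. We also find the limit of a hybrid projection method for discontinuous mappings in finite dimensions, provided the limiting problem has a nonempty bounded solution set. Examples show that, for each $\lambda>0$, the periodic factor can be nonlinear of any order $m\ge2$, and that the splitting fails on a compact convex subset of $\ell^2$.

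**MSC:** 47H09; 47H05; 47H10; 57S10

**Keywords:** asymptotically strict pseudocontraction in the intermediate sense; limit set; periodic mapping; constant rank theorem; hybrid projection method

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(S)$ is the fixed point set of a mapping $S$. Following Sahu, Xu and Yao [1], we call $S:C\to C$ an *asymptotically $\lambda$-strict pseudocontraction in the intermediate sense*, where $0\le\lambda<1$, if there are nonnegative sequences $c_n\to0$ and $d_n\to0$ with

$$\|S^nx-S^ny\|^2\le(1+d_n)\|x-y\|^2+\lambda\|(I-S^n)x-(I-S^n)y\|^2+c_n\tag{1.1}$$

for all $x,y\in C$ and $n\ge1$. The case $c_n=0$ was studied earlier by Liu [2] and by Kim and Xu [3]. Work on these classes has concentrated on algorithms for finding fixed points.

In 2012, Watchararuangwit, Phuangphoo and Kumam [4] obtained the following result. The notation for equilibrium problems is explained in Section 2.

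**Theorem (WPK)** *Suppose that the bifunctions $F_1,\dots,F_M$ satisfy* (A1)–(A4), *that $S_1,\dots,S_N$ are uniformly Lipschitz and satisfy* (1.1), *and that $\Omega=\bigcap_j\mathrm{EP}(F_j)\cap\bigcap_iF(S_i)$ is nonempty and bounded. Take $0<a\le\alpha_n\le1$, $0<b\le\beta_n\le1-\lambda$ and $r_{j,n}>0$ with $\lim_nr_{j,n}>0$. Write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$, and define*

$$\begin{cases}x_1\in C,\quad C_1=H,\\ u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=(1-\alpha_n\beta_n)u_n+\alpha_n\beta_nS_{i(n)}^{h(n)}u_n,\\ C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\ x_{n+1}=P_{C_{n+1}}x_1,\end{cases}\tag{1.2}$$

*where $\theta_n=c_{h(n)}+d_{h(n)}\sup_{w\in\Omega}\|x_n-w\|^2$. Then $x_n\to P_\Omega x_1$.*

The example that illustrates this theorem, [4, Example 5.1], has two notable features. It is discontinuous, so the theorem does not cover it. Its iterates also tend to zero uniformly, so it satisfies (1.1) with $\lambda=0$. Neither the discontinuity nor the parameter $\lambda$ affects its long-run behavior. This suggests a question.

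*What can a mapping satisfying* (1.1) *do on its limit set that a nonexpansive mapping cannot?*

For nonexpansive mappings and semigroups, the structure of limit sets goes back to Edelstein [5], Dafermos and Slemrod [6], and Roehrig and Sine [7]. The following version is contained in a 2013 theorem of Venturini [8, Theorem 5.1].

**Theorem (V)** *Let $f$ be a nonexpansive self-mapping of a locally compact, second countable metric space, with relatively compact orbits. The limits of subsequences of $\{f^n\}$ form a compact abelian group. Its identity is a retraction onto the set of recurrent points, and $f$ is a surjective isometry of that set.*

For $\lambda>0$ the last assertion fails under (1.1). The usual argument gives only a compact group of bi-Lipschitz homeomorphisms. Such a group can be far from linear, since any bi-Lipschitz conjugate of a rotation generates one.

In this paper, we answer the question when the orbits are relatively compact and the limit set is finite-dimensional. Theorem 3.1 shows that the limiting mapping has the form

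$$(x,v)\longmapsto(Rx,Uv),\qquad R^m=I,\quad U\text{ linear and orthogonal},$$

with respect to an orthogonal decomposition. This holds in the given norm, and the only change of variables is a translation. Thus $\lambda$ contributes a periodic factor, which does not interact with the rest of the motion. In particular, some power of the limiting mapping is an affine isometry.

To our knowledge, this splitting and the constant rank result behind it (Lemma 2.6) are new. Step 1 of the proof adapts the classical argument for Theorem (V). The Lie property in Step 2 also follows from the theorem of Repovš and Ščepin [9] on Lipschitz actions. We prove it directly by the familiar method of excluding small subgroups.

## 2 Preliminaries

We write $P_V$ for the metric projection onto a closed convex set $V$ and $B(x,r)$ for a closed ball. The letter $E$ denotes a finite-dimensional real Hilbert space, and $K^\circ$ is the interior of $K\subset E$. We fix $\lambda\in[0,1)$ and put $L=(1+\lambda)/(1-\lambda)$.

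**Definition 2.1** Let $f$ be a mapping defined on a convex set, and let $u=I-f$.

(1) $f$ is a *$\lambda$-strict pseudocontraction* [10] if, for all $x,y$,
$$\|fx-fy\|^2-\|x-y\|^2\le\lambda\|u(x)-u(y)\|^2.$$

(2) $f$ is *two-sided* if, for all $x,y$,
$$\big|\,\|fx-fy\|^2-\|x-y\|^2\,\big|\le\lambda\|u(x)-u(y)\|^2.\tag{2.1}$$

Condition (1) is equivalent to nonexpansiveness of $\lambda I+(1-\lambda)f$. It therefore makes $f$ $L$-Lipschitz, and it makes $F(f)$ closed and convex if the domain is closed. A bijection of a convex set is two-sided exactly when it and its inverse satisfy (1). Expanding (2.1) gives

$$\frac{1-\lambda}{2}\|u(x)-u(y)\|^2\le\langle u(x)-u(y),x-y\rangle\le\|u(x)-u(y)\|^2.\tag{2.2}$$

For a bifunction $F:C\times C\to\mathbb R$, put $\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. The standard conditions are:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{s\downarrow0}F(x+s(z-x),y)\le F(x,y)$;

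(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for $x\in H$ and $r>0$ exactly one point $z=T_r^Fx\in C$ satisfies $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, with fixed point set $\mathrm{EP}(F)$ [11].

**Lemma 2.2** ([1]; see [4, Lemma 2.9]) *If $S$ satisfies* (1.1), *there are $L_n\to L$ and $\varepsilon_n\to0$ such that $\|S^nx-S^ny\|\le L_n\|x-y\|+\varepsilon_n$ for all $x,y\in C$.*

**Lemma 2.3** ([12, Théorème 3.1]) *Let $\mathcal A$ be a maximal monotone operator on $E$, and let $w\in\mathcal Ay_0$. There is a unique Lipschitz curve $y:[0,\infty)\to E$ with $y(0)=y_0$ and $-\dot y\in\mathcal Ay$ almost everywhere. It satisfies $\|\dot y\|\le\|w\|$ almost everywhere.*

**Lemma 2.4** *The following classical statements hold.*

(1) (Borsuk–Ulam) *If $k<n$, every continuous mapping from the unit sphere of $\mathbb R^n$ to $\mathbb R^k$ identifies two antipodal points.*

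(2) (Smith; see [13, Chapter III]) *A homeomorphism $f$ of $\mathbb R^n$ with $f^q=I$, $q$ prime, has a fixed point.*

(3) *Let $b$ map a sphere centered at $0$ in $\mathbb C^k$ continuously into $\mathbb C^k$, with $b(\zeta v)=\zeta b(v)$ for $|\zeta|=1$. Then $b(v)\in\mathbb Cv$ for some $v$.*

For (3), note that $b$ induces a continuous tangent vector field on $\mathbb{CP}^{k-1}$. This field has a zero because the Euler characteristic is $k\ne0$.

In the next two lemmas, $K\subset E$ is convex with nonempty interior, $f:K\to E$ is two-sided, and $u=I-f$.

**Lemma 2.5** *Every level set of $u$ is the intersection of $K$ with an affine subspace. For $x\in K^\circ$, write the level set through $x$ as $K\cap(x+W(x))$, with $W(x)$ a linear subspace. If $B(x,r)\subset K$, then*

$$\|P_{W(x)}(u(z)-u(x))\|\le\frac1r\|u(z)-u(x)\|^2,\qquad z\in K.\tag{2.3}$$

*Proof* Suppose that $u(x_0)=u(x_1)$ and $z=x_0+s(x_1-x_0)\in K$. Put $w=u(z)-u(x_0)$ and $\kappa=(1-\lambda)/2$. By (2.2), both $s\langle w,x_1-x_0\rangle$ and $(s-1)\langle w,x_1-x_0\rangle$ lie in $[\kappa\|w\|^2,\|w\|^2]$. This forces $w=0$ when $0\le s<1/(1-\kappa)$.

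Hence a level set is convex, and a segment in it can be prolonged at either end by a fixed factor, as far as it remains in $K$. By repetition, the level set contains the intersection of $K$ with the line through any two of its points. Using lines through a relative interior point of the level set, we obtain the first assertion.

If $w\in W(x)$ and $\|w\|=r$, then $u(x+w)=u(x)$. The inner products of $u(z)-u(x)$ with $z-x$ and with $z-x-w$ thus both lie in $[0,\|u(z)-u(x)\|^2]$. Subtracting them gives (2.3). □

**Lemma 2.6** (Constant rank) *The dimension of $W(x)$ is constant on $K^\circ$, and $x\mapsto P_{W(x)}$ is continuous.*

*Proof* Suppose that $x_j\to x\in K^\circ$, $w_j\in W(x_j)$ and $w_j\to w$. Passing to the limit in $u(x_j+sw_j)=u(x_j)$ for small $s$ gives $w\in W(x)$. Applying this to orthonormal bases, we see that both assertions will follow if $\dim W(x')\ge\dim W(x)$ for all $x'$ near $x$.

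Only (2.2) and Lemma 2.5 will be used, so we may assume that $x=0$ and $u(0)=0$. Put $V=W(0)$. Choose $r,\delta>0$ with $B(0,r)\subset K$ and

$$\|z\|+4\|u(z)\|<r\qquad\text{for }\|z\|\le2\delta.$$

Let $\mathcal M$ be a maximal monotone extension of $u$. For $\xi\in K^\circ$ we have $\mathcal M\xi=\{u(\xi)\}$. Indeed, $y\in\mathcal M\xi$ implies $\langle u(\xi+se)-y,e\rangle\ge0$ for every $e\in E$ and small $s>0$, and $u$ is continuous.

For $\|z\|\le2\delta$, apply Lemma 2.3 to $\mathcal A=\mathcal M^{-1}+2I$ with initial point $u(z)$, and call the solution $y_z$. Put $\xi_z=-\dot y_z-2y_z$, so that $y_z\in\mathcal M\xi_z$ almost everywhere. Since $0\in\mathcal M0$, we have $\langle\xi_z,y_z\rangle\ge0$, and hence

$$\|y_z(s)\|\le e^{-2s}\|u(z)\|.$$

Also $\|\dot y_z\|\le\|z+2u(z)\|$. Therefore $\|\xi_z\|<r$ and $y_z=u(\xi_z)$ almost everywhere. By (2.3) and continuity in $s$,

$$\|P_Vy_z(s)\|\le re^{-4s},\qquad s\ge0.\tag{2.4}$$

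For two such solutions, put $\psi=\|y_z-y_{z'}\|^2$. By (2.2),

$$\dot\psi=-4\psi-2\langle\xi_z-\xi_{z'},y_z-y_{z'}\rangle\in[-6\psi,-4\psi]$$

almost everywhere. Consequently,

$$e^{-3s}\|u(z)-u(z')\|\le\|y_z(s)-y_{z'}(s)\|\le\|u(z)-u(z')\|.\tag{2.5}$$

In particular, $y_z(s)$ is continuous in $z$.

Suppose that $\|x'\|\le\delta$ and $\dim W(x')<\dim V$. For each $s$, Lemma 2.4(1) provides $a_s\in W(x')^\perp$ with $\|a_s\|=\delta$ and

$$P_{V^\perp}y_{x'+a_s}(s)=P_{V^\perp}y_{x'-a_s}(s).$$

Then (2.4) and (2.5) give

$$\|u(x'+a_s)-u(x'-a_s)\|\le2re^{-s}.$$

A cluster point $a$ of $a_s$ as $s\to\infty$ satisfies $u(x'+a)=u(x'-a)$, so $a\in W(x')$ by Lemma 2.5. This contradicts $a\in W(x')^\perp$ and $\|a\|=\delta$. □

**Lemma 2.7** *Let $K\subset E$ be nonempty, closed and convex. Suppose that $f:K\to K$ satisfies $f^m=I$ and that all its powers are $\lambda$-strict pseudocontractions. Then $F(f)\neq\emptyset$ and*

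$$\operatorname{dist}(x,F(f))\le2(mL+L^2)\|x-fx\|,\qquad x\in K.$$

*Proof* Put $x_k=f^kx$, $\bar x=\frac1m\sum_{k=0}^{m-1}x_k$ and $\tau=2L^2$. Since $\lambda I+(1-\lambda)f$ is a nonexpansive self-mapping of $K$, Banach's principle gives $y\in K$ with $y+\tau(y-fy)=\bar x$. Average the inequalities

$$\langle(y-fy)-(x_k-x_{k+1}),y-x_k\rangle\ge0$$

over $0\le k<m$. Since $x_m=x_0$, the result is

$$\tau\|y-fy\|^2\le\frac1{2m}\sum_{k=0}^{m-1}\|x_k-x_{k+1}\|^2\le\frac{L^2}2\|x-fx\|^2.$$

Thus $\|y-fy\|\le\frac12\|x-fx\|$ and $\|y-x\|\le(mL+L^2)\|x-fx\|$. Iterating the passage from $x$ to $y$ gives a sequence that converges to a fixed point within the stated distance. □

**Lemma 2.8** *Let $E=E_0\oplus E_1$ be an orthogonal decomposition, and let $\mathcal O$ be the group of orthogonal operators fixing $E_0$ pointwise. Let $A$ be linear and $t_1,\dots,t_q\in\mathcal O$. Suppose that $A$ and all $t_iA$ are two-sided, and put $Y=\sum_i\ker(I-t_iA)$. Let $\eta>0$ satisfy $\lambda(1+\eta^2)\le1$. Assume that for each $w\in E_1$ there is $\tau\in E_0$ with $\tau+w\in Y$ and $\|\tau\|\le\eta\|w\|$. Then*

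$$\langle z-OAz,z\rangle\ge0\qquad\text{for all }z\in E,\ O\in\mathcal O.$$

*Proof* Write $P_j=P_{E_j}$, $\Lambda=P_0(I-A)$ and $\mathfrak b(z,z')=\langle Az,Az'\rangle-\langle z,z'\rangle$. If $z=t_iAz$, then $\Lambda z=0$ and

$$|\mathfrak b(sz+z',sz+z')|\le\lambda\|z'-t_iAz'\|^2\qquad\text{for all }s\in\mathbb R,$$

so $\mathfrak b(z,z')=0$. Hence $\Lambda Y=0$ and $\mathfrak b(Y,E)=0$.

For $\tau+w\in Y$ it follows that $A(\tau+w)=\tau+w^+$, where $w^+\in E_1$ and $\|w^+\|=\|w\|$. Thus $w\mapsto w^+$ is a well-defined linear isometry of $E_1$, and so it is onto. For $e\in E_0$, the equation $\mathfrak b(e,\tau+w)=0$ reads

$$\langle P_1Ae,w^+\rangle=\langle\Lambda e,\tau\rangle.$$

Therefore $\|P_1Ae\|\le\eta\|\Lambda e\|$, and

$$\mathfrak b(e,e)\le\lambda\big(\|\Lambda e\|^2+\|P_1Ae\|^2\big)\le\|\Lambda e\|^2.$$

Since $E=E_0+Y$, we obtain $\mathfrak b(z,z)\le\|\Lambda z\|^2\le\|z-OAz\|^2$ for every $z$. The assertion follows from the identity $\mathfrak b(z,z)=\|z-OAz\|^2-2\langle z-OAz,z\rangle$. □

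## 3 Main results

We now prove the splitting theorem. The *limit set* of $S$ is the set of all strong cluster points of the orbits $\{S^nx\}$, $x\in C$.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $S:C\to C$ be an asymptotically $\lambda$-strict pseudocontraction in the intermediate sense, $0\le\lambda<1$, not necessarily continuous. Assume that every orbit is relatively compact and that the limit set $K$ lies in a finite-dimensional subspace. Then the following hold.*

(1) *$K$ is nonempty, closed and convex. There is a $\lambda$-strictly pseudocontractive retraction $Q$ of $C$ onto $K$ such that $\widehat S=QS$ satisfies $\widehat S=\widehat SQ$, every power of $\widehat S$ is a $\lambda$-strict pseudocontraction, and*
$$\|S^nx-\widehat S^nx\|\to0\quad\text{uniformly on compact subsets of }C.\tag{3.1}$$
*If $S$ is continuous, then $\widehat S=S$ on $K$.*

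(2) *There are $p\in K$ and mutually orthogonal subspaces $E_0,E_1$ such that the affine hull of $K$ is $p+E_0+E_1$ and*
$$\widehat S(p+x+v)=p+Rx+Uv\qquad(x\in E_0,\ v\in E_1,\ p+x+v\in K).\tag{3.2}$$
*Here $R$ is a self-mapping of $K_0=(K-p)\cap E_0=P_{E_0}(K-p)$ whose powers are $\lambda$-strict pseudocontractions, and $R^m=I$ for some $m\ge1$. The operator $U$ on $E_1$ is linear and orthogonal, and none of its eigenvalues is a root of unity.*

*Proof* We proceed in seven steps.

**Step 1.** We construct the limit group and prove (1).

Let $\mathcal G$ be the set of cluster points of $\{S^n\}$ in the topology of pointwise convergence. By Tychonoff's theorem it is nonempty and compact, and $K=\{gx:g\in\mathcal G,\ x\in C\}$. By (1.1), its members are $\lambda$-strict pseudocontractions.

Let $S^{n_i}\to g$ and $S^{m_j}\to f$, where $n_i,m_j\to\infty$ are nets. By Lemma 2.2, $S^{n_i+m_j}$ converges to both $gf$ and $fg$. So $\mathcal G$ is a commutative semigroup. The triples $(i,j,k)$ with $k\in\mathbb N$ and $n_i-m_j\ge k$ are cofinal in the product order. Along a subnet of them, $S^{n_i-m_j}$ converges to some $f'\in\mathcal G$, and Lemma 2.2 gives $g=f'f$. Hence $\mathcal G$ is an abelian group.

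Let $Q$ be its identity. Then $K=Q(C)=F(Q)$, which is closed and convex. If $S^{n_i}\to Q$, then $S^{n_i+1}\to QS$, so $\widehat S\in\mathcal G$. For continuous $S$ the same net converges to $SQ$, and so $\widehat S=S$ on $K$.

Since $\widehat S^nS=\widehat S^nQS=\widehat S^{n+1}$, induction gives $\widehat S^n=QS^n$. The continuous mapping $I-Q$ vanishes at all cluster points of the relatively compact sequence $\{S^nx\}$. Thus (3.1) holds pointwise, and Lemma 2.2 makes it uniform on compact sets. This proves (1).

Let $G$ be the group of restrictions to $K$ of members of $\mathcal G$. Its elements are two-sided $L$-Lipschitz bijections of $K$. Because of the common Lipschitz bound, pointwise convergence in $G$ is uniform on compact sets, and the group operations are continuous. So $G$ is a compact abelian group. The powers of $\widehat S|_K$ are dense in it, since $S^{n_i}\to g$ implies $QS^{n_i}\to g$.

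If $K$ is a point, (2) is trivial. Otherwise we identify its affine hull with a Euclidean space $E$, so that $K^\circ\ne\emptyset$.

**Step 2.** We show that $G$ is the product of a torus and a finite group.

Let $D\subset K$ be a compact $G$-invariant set containing a ball of radius $r>0$. Every compact subset of $K$ lies in such a set. For $f\in G$, put $\varepsilon(f)=\max_{x\in D}\|x-fx\|$.

Write $u=I-f$ and $\varepsilon=\varepsilon(f)$. For $x,z\in D$, (2.2) and the identity $x-z=(fx-z)+u(x)$ give

$$\langle u(x)-u(z),x-z\rangle\in[0,4\varepsilon^2],\qquad\langle u(fx)-u(z),x-z\rangle\in[-2\varepsilon^2,6\varepsilon^2].$$

Hence $|\langle u(x)-u(fx),x-z\rangle|\le6\varepsilon^2$. Letting $z$ vary over the ball, we get $\|u(x)-u(fx)\|\le6\varepsilon^2/r$. Since $x-f^2x=u(x)+u(fx)$, it follows that

$$\varepsilon(f^2)\ge\tfrac32\varepsilon(f)\qquad\text{whenever }\varepsilon(f)\le r/12.\tag{3.3}$$

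By Lemma 2.5, $\varepsilon(f)=0$ implies $f=I$. So the open set $\{\varepsilon<r/12\}$ contains no nontrivial subgroup. Characters separate the points of $G$, and by compactness finitely many of them have their common kernel in this set. They embed $G$ as a closed subgroup of a finite-dimensional torus. Thus $G=\mathbb T\times\Phi$, where $\mathbb T$ is a torus, possibly trivial, and $\Phi$ is finite. From now on we write

$$\widehat S|_K=t_*g,\qquad t_*\in\mathbb T,\quad g\in\Phi,\quad g^m=I.\tag{3.4}$$

**Step 3.** We show that $\mathbb T$ acts by affine isometries.

For $D$ as above, put

$$\sigma(f)=\max_{x,y\in D}\big|\,\|fx-fy\|^2-\|x-y\|^2\,\big|.$$

Then $\sigma(ff')\le\sigma(f)+\sigma(f')$, and $\sigma(f)\le4\varepsilon(f)^2$ by (2.1).

Given $t\in\mathbb T$, choose a continuous homomorphism $\gamma:\mathbb R\to\mathbb T$ with $\gamma(1)=t$. Applying (3.3) for large $k$ gives $\varepsilon(\gamma(2^{-k}))=O((2/3)^k)$. Hence

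$$\sigma(t)\le2^k\sigma(\gamma(2^{-k}))=O((8/9)^k),$$

and $\sigma(t)=0$. Since $D$ can contain any two given points of $K$, the mapping $t$ is an isometry of $K$. It extends uniquely to an affine isometry of $E$.

**Step 4.** We find a point of $K^\circ$ fixed by $g$ and $\mathbb T$.

By invariance of domain, $G$ preserves $K^\circ$. Consider nonempty $g$-invariant sets $\Gamma$ that are intersections of $K^\circ$ with affine subspaces. We claim that if $g^n=I$ on $\Gamma$, then $g$ has a fixed point in $\Gamma$.

This is clear for $n=1$. For $n>1$, take a prime $q$ dividing $n$. Since $\Gamma$ is homeomorphic to a Euclidean space, Lemma 2.4(2) shows that $\Gamma\cap F(g^{n/q})$ is nonempty. By Lemma 2.5 it is a set of the same kind, and the claim follows by induction on $n$.

Thus $K^\circ\cap F(g)$ is nonempty, convex and $\mathbb T$-invariant. Averaging one of its points over $\mathbb T$ gives the required point $p$. We translate so that $p=0$. Then $\mathbb T$ acts by orthogonal operators.

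Let $E_0$ be the subspace fixed by $\mathbb T$, let $E_1=E_0^\perp$, and write $P_j=P_{E_j}$. Since $P_0=\int_{\mathbb T}t\,dt$, it maps each $\mathbb T$-invariant convex set into itself. In particular, $P_0K=K\cap E_0=K_0$ and $P_0K^\circ=K^\circ\cap E_0$. Also $g(K_0)=K_0$, because $g$ commutes with $\mathbb T$. If $E_1=0$, the proof is complete. Assume therefore that $E_1\ne0$.

**Step 5.** We show that the span of the sets $F(tg)$, $t\in\mathbb T$, contains $E_1$.

By Lemma 2.5, $F(tg)=K\cap V_t$ for a $\mathbb T$-invariant subspace $V_t$. Choose $t_1,\dots,t_q$ such that

$$V:=\sum_{t\in\mathbb T}V_t=\sum_{i=1}^qV_{t_i},$$

and put $Z=V^\perp$. For small $v\in Z$, we have $P_{V_t}(v-tgv)=-tP_{V_t}gv$. Applying (2.3) at $0$ to each $t_ig$ gives

$$\|P_Vgv\|=O(\|v\|^2),\qquad v\in Z,\ v\to0.\tag{3.5}$$

Suppose that $\mathbb T$ acts nontrivially on $Z$. Then $Z\cap E_1$ is an orthogonal sum of nonzero weight spaces $Z_\chi$. Each has a complex structure in which $t$ acts as multiplication by $\chi(t)$. The characters $\chi$ are nontrivial, and no two are equal or conjugate. Choose one whose kernel is maximal under inclusion. Nontrivial characters of a torus with the same kernel are equal or conjugate. Hence the subspace of $Z$ fixed by $\ker\chi$ is $(Z\cap E_0)\oplus Z_\chi$.

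Since $g$ commutes with $\mathbb T$, for small $v\in Z_\chi$ we can write

$$P_Zgv=a(v)+b(v),\qquad a(v)\in E_0,\quad b(v)\in Z_\chi,$$

and $b(\zeta v)=\zeta b(v)$ for $|\zeta|=1$. Lemma 2.4(3) gives $v_j\in Z_\chi$ with $0<\delta_j=\|v_j\|\to0$ and $b(v_j)\in\mathbb Cv_j$. By (3.5) and the bound $\|gv_j\|\le L\delta_j$, a subsequence satisfies

$$v_j/\delta_j\to v,\qquad gv_j/\delta_j\to a+\mu v,$$

where $\|v\|=1$, $a\in E_0$ and $\mu\in\mathbb C$. Using an element of $\mathbb T$ at which $\chi=-1$, we also get $g(-v_j)/\delta_j\to a-\mu v$.

Choose $t$ with $\chi(t)\mu=|\mu|$. Apply (2.1) to $tg$ at $v_j$ and $-v_j$, divide by $4\delta_j^2$, and pass to the limit. This gives

$$\big||\mu|^2-1\big|\le\lambda(1-|\mu|)^2,$$

so $|\mu|=1$. The same argument at $v_j$ and $0$ then gives $\|a\|^2\le\lambda\|a\|^2$, so $a=0$. Consequently,

$$\|v_j-tgv_j\|=o(\delta_j)\qquad\text{for every }t\text{ with }\chi(t)=\bar\mu.\tag{3.6}$$

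For such $t$ we have $(tg)^m=t^m$, and so

$$|1-\bar\mu^m|\,\delta_j=\|v_j-(tg)^mv_j\|\le mL\|v_j-tgv_j\|.$$

Thus $\mu^m=1$. On some circle factor of $\mathbb T$, the character $\chi$ is $\zeta\mapsto\zeta^n$ with $n\ne0$. We may therefore take $t$ in (3.6) of finite order. Then $tg$ is periodic, and Lemma 2.7 gives $\operatorname{dist}(v_j,V_t)=o(\delta_j)$. But $v_j\perp V_t$, so this distance equals $\delta_j$.

This contradiction shows that $Z\subset E_0$, that is, $E_1\subset V$. Since $P_1V_t=V_t\cap E_1$, we conclude that

$$E_1=\sum_{i=1}^q(V_{t_i}\cap E_1).\tag{3.7}$$

**Step 6.** We show that $g$ is affine on certain slices parallel to $E_1$.

Put $u_i=I-t_ig$. Let $W_i(x)$ be the subspace that Lemma 2.5 assigns to $u_i$, and let $X_i(x)=W_i(x)\cap E_1$. Call $x\in K^\circ$ *regular* if $\sum_iX_i(x)=E_1$. By (3.7), the origin is regular.

Fix a regular point $x$, and let $w\in X_i(x)$ and $w'\in X_j(x)$. For small $s$ we have $g(x+sw')=gx+st_j^{-1}w'$, and therefore

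$$u_i(x+sw')-u_i(x)=s(w'-t_it_j^{-1}w').$$

By (2.3), the inner product of this vector with $w$ is $O(s^2)$. Hence $\langle t_i^{-1}w,t_j^{-1}w'\rangle=\langle w,w'\rangle$. It follows that there is a unique orthogonal operator $U_x$ on $E_1$ that equals $t_i^{-1}$ on $X_i(x)$ for every $i$. We extend it by the identity on $E_0$. We claim that

$$g(x+v)=gx+U_xv,\qquad X_i(x)\subset W_i(x+v)\qquad(v\in E_1,\ x+v\in K^\circ).\tag{3.8}$$

We first prove the equality for small $v$. Choose a basis $\{e_l\}$ of $E_1$ with $e_l\in X_{i(l)}(x)$. Define a linear mapping $J_z:E_1\to\sum_iW_i(z)$ by $J_ze_l=P_{W_{i(l)}(z)}e_l$. By Lemma 2.6, $J_z$ tends to the inclusion of $E_1$ as $z\to x$. Fix $\eta$ as in Lemma 2.8. For $z$ in a small open ball about $x$ and all $w\in E_1$, we have

$$J_z(P_1J_z)^{-1}w=\tau+w,\qquad\tau\in E_0,\quad\|\tau\|\le\eta\|w\|.$$

By Rademacher's theorem, $A=Dg(z)$ exists for almost every such $z$. The operators $A$ and $t_iA$ inherit (2.1), and $W_i(z)\subset\ker(I-t_iA)$. Lemma 2.8 with $O=U_x^{-1}$ shows that the Lipschitz mapping

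$$\varphi=I-U_x^{-1}g$$

has a monotone derivative almost everywhere in the ball. By mollification, $\varphi$ is monotone there.

Its level sets in the ball are convex. Indeed, by continuity and monotonicity, $\varphi(z)=y$ holds if and only if $\langle\varphi(z')-y,z'-z\rangle\ge0$ for all $z'$ in the ball. Now $\varphi(x+w)=\varphi(x)$ for all small $w\in\bigcup_iX_i(x)$, and these subspaces span $E_1$. Thus $\varphi(x+v)=\varphi(x)$ for all small $v\in E_1$, as required.

Next let $\Gamma$ be the set of $z\in(x+E_1)\cap K^\circ$ such that $X_i(x)\subset W_i(z)$ for all $i$. It contains $x$ and is relatively closed by Lemma 2.6. Each $z\in\Gamma$ is regular, with $U_z=U_x$. By the local result, $g$ is affine with linear part $U_x$ on a neighborhood of $z$ in the slice. There $u_i$ is constant in the directions $X_i(x)$, so this neighborhood lies in $\Gamma$. The slice is convex, hence connected, and so it equals $\Gamma$. This proves (3.8).

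**Step 7.** We show that the linear part is the same on all slices, and prove (2).

For $x\in K^\circ\cap E_0$ we have $u_i(x)\in E_0$. The level set of $u_i$ through $x$ is therefore $\mathbb T$-invariant, and $X_i(x)=P_1W_i(x)$. By Lemma 2.6, the regular points form a relatively open subset of $K^\circ\cap E_0$.

Let $x,x'$ be two of these points, with $B(x,2\rho)\cup B(x',2\rho)\subset K$, and let $v\in E_1$ with $\|v\|\le\rho$. The vector $u_i(x'+v)-u_i(x+v)$ has norm at most $(1+L)\|x'-x\|$. By (3.8), its $E_1$-component is $-t_i(U_{x'}-U_x)v$. Applying (2.3) at $x+v$, together with the inclusion in (3.8), gives

$$|\langle(U_{x'}-U_x)v,U_xw\rangle|\le\frac{(1+L)^2}{\rho}\|x'-x\|^2\|w\|,\qquad w\in X_i(x).$$

The vectors $U_xw$ span $E_1$, so $U_{x'}-U_x=O(\|x'-x\|^2)$ as $x'\to x$. Thus $x\mapsto U_x$ has zero derivative, and it is locally constant on the regular part of $K^\circ\cap E_0$.

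Let $\Gamma_0$ be the set of $x\in K^\circ\cap E_0$ such that $X_i(0)\subset W_i(x)$ for all $i$. It contains $0$ and is relatively closed. Its points are regular with $U_x=U_0$. The same is then true of nearby points of $K^\circ\cap E_0$, and (3.8) puts those points in $\Gamma_0$. By connectedness, $\Gamma_0=K^\circ\cap E_0$.

Since $P_0K^\circ=K^\circ\cap E_0$, we obtain

$$g(x+v)=gx+U_0v\qquad(x\in E_0,\ v\in E_1)$$

on $K^\circ$, and by continuity on $K$. In view of (3.4), formula (3.2) holds with $R=g|_{K_0}$ and $U=t_*U_0|_{E_1}$.

Finally, suppose that $U^nv=v$ for some $v\in E_1$ and $n\ge1$. After scaling, $v\in K$ and $\widehat S^nv=v$. The stabilizer of $v$ in $G$ is closed, and at most $n$ of its cosets contain all powers of $\widehat S|_K$. By density it has finite index, so it contains the connected group $\mathbb T$. Hence $v\in E_0\cap E_1=\{0\}$, and no eigenvalue of $U$ is a root of unity. □

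## 4 Deduced theorems

In a finite-dimensional space, the hypotheses of Theorem 3.1 reduce to the boundedness of one orbit.

**Theorem 4.1** *Let $\dim H<\infty$, and let $S:C\to C$ satisfy* (1.1) *and have a bounded orbit. Then the conclusions of Theorem 3.1 hold. In particular, there are $m\ge1$ and an affine isometry $J$ of $K$ onto itself such that*

$$\|S^{mn}x-J^nQx\|\to0\quad\text{uniformly on bounded subsets of }C.$$

*If $S$ is also continuous, its periodic points form a nonempty closed convex set and have a common period. If, moreover, all of them are fixed points, then $S|_K$ is an affine isometry.*

*Proof* By Lemma 2.2 all orbits are bounded, so Theorem 3.1 applies. Take $J=\widehat S^m|_K$. If $S$ is continuous, then $S=\widehat S$ on $K$, and $K$ contains every periodic point. By (3.2) and the condition on the eigenvalues of $U$, the set of periodic points is $p+K_0$. They are all fixed exactly when $R=I$. □

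For surjective mappings of compact sets, the description applies to $S$ itself.

**Theorem 4.2** *Let $\dim H<\infty$, let $C$ be compact, and let $S$ be any mapping of $C$ onto $C$. Then $S$ satisfies* (1.1) *if and only if it has the form* (3.2) *on $K=C$, with $R$ and $U$ as in Theorem 3.1. In that case $S$ is a bi-Lipschitz homeomorphism,* (1.1) *holds with $c_n=d_n=0$, and some power of $S$ is an affine isometry.*

*Proof* Assume (1.1). Since $S^n(C)=C$ and $\widehat S^n(C)\subset K$, (3.1) gives $K=C$. Hence $Q=I$ and $S=\widehat S\in G$. Conversely, adding the strict pseudocontraction inequality for $R^n$ to the identity $\|U^nv-U^nv'\|^2=\|v-v'\|^2$ gives (1.1) with $c_n=d_n=0$. □

**Remark 4.3** If $\lambda=0$, both $R$ and $R^{-1}$ are nonexpansive, so $R$ is an isometry. For convex subsets of Euclidean spaces, Theorems 4.1 and 4.2 therefore extend Theorem (V) and the theorem of Freudenthal and Hurewicz [14] that a nonexpansive mapping of a compact metric space onto itself is an isometry.

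The mapping $\widehat S$ also determines what algorithm (1.2) computes without continuity. This uses only part (1) of Theorem 3.1 and the estimates of [4].

**Theorem 4.4** *Let $\dim H<\infty$, and take the bifunctions and parameters as in Theorem* (WPK). *Suppose that each $S_i$ satisfies* (1.1) *and has a bounded orbit. Assume that*

$$\widehat\Omega=\bigcap_j\mathrm{EP}(F_j)\cap\bigcap_iF(\widehat S_i)$$

*is nonempty and bounded, and use $\widehat\Omega$ in place of $\Omega$ in $\theta_n$. Then the sequence* (1.2) *converges to $P_{\widehat\Omega}x_1$.*

*Proof* The set $\widehat\Omega$ is closed and convex. By (3.1) and the continuity of $\widehat S_i$,

$$F(\widehat S_i)=\{x\in C:S_i^kx\to x\}.\tag{4.1}$$

Let $w\in\widehat\Omega$. Putting $y=S_i^kw$ in (1.1) and letting $k\to\infty$ gives

$$\|S_i^hx-w\|^2\le(1+d_h)\|x-w\|^2+\lambda\|x-S_i^hx\|^2+c_h.$$

Write $z_{n,0}=x_n$ and $z_{n,j}=T^{F_j}_{r_{j,n}}z_{n,j-1}$. The last inequality, the bound $\alpha_n\beta_n\le1-\lambda$ and firm nonexpansiveness yield

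$$\|y_n-w\|^2\le\|u_n-w\|^2+\theta_n\le\|x_n-w\|^2-\sum_{j=1}^M\|z_{n,j}-z_{n,j-1}\|^2+\theta_n.\tag{4.2}$$

So the decreasing closed convex sets $C_n$ contain $\widehat\Omega$, and $x_n\to x^*=P_{\bigcap C_n}x_1$. Then $\theta_n\to0$, and $x^*\in C_{n+1}$ gives $y_n\to x^*$. By (4.2), $z_{n,j}\to x^*$ for each $j$. In particular, $x^*\in C$.

The definition of the resolvent, with (A2) and (A4), now gives $F_j(y,x^*)\le0$ for all $y\in C$. For $y_s=x^*+s(y-x^*)$ with $0<s\le1$, it follows that $0=F_j(y_s,y_s)\le sF_j(y_s,y)$. Hence $x^*\in\mathrm{EP}(F_j)$ by (A3).

Since $\alpha_n\beta_n\ge ab$, we also have $S^{h(n)}_{i(n)}u_n\to x^*$. By Lemma 2.2, $S_i^hx^*\to x^*$ for every $i$. Thus $x^*\in\widehat\Omega$ by (4.1), and so $x^*=P_{\widehat\Omega}x_1$. □

## 5 Numerical examples and counterexamples

The first example shows that $S$ and $\widehat S$ can have different fixed points.

**Example 5.1** On $C=[0,1]^2$, let

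$$S(x,y)=\begin{cases}(x,y/2),&y>0,\\(x,x),&y=0.\end{cases}$$

The second coordinate of $S^n(x,y)$ lies in $[0,2^{1-n}]$. So (1.1) holds with $\lambda=0$, $d_n=0$ and $c_n=4^{1-n}$. Here $F(S)=\{(0,0)\}$, while $\widehat S(x,y)=(x,0)$.

Take $M=N=1$ and $F_1=0$. Since $d_n=0$, replacing $\Omega$ by $\widehat\Omega$ does not change (1.2). By Theorem 4.4, the algorithm started at $(1,1)$ converges to $(1,0)\notin F(S)$. The Lipschitz hypothesis therefore cannot simply be deleted from Theorem (WPK). In [4, Example 5.1], by contrast, $\widehat S=0$ and $F(\widehat S)=F(S)$, which accounts for the convergence observed there.

The next example measures how far a linear periodic factor can be from an isometry.

**Example 5.2** Let $\kappa>1$, and define on $\mathbb R^2$

$$S=(\cos\vartheta)I+(\sin\vartheta)J_\kappa,\qquad J_\kappa=\begin{pmatrix}0&-\kappa\\1/\kappa&0\end{pmatrix}.$$

The orbits lie on ellipses with axis ratio $\kappa$, and $S$ is uniformly Lipschitz. If $S^n\ne I$ and $y=z-S^nz$, then

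$$\|S^nz\|^2-\|z\|^2=-\cot(n\vartheta/2)\,\langle J_\kappa y,y\rangle.$$

Such a power is therefore a $\lambda$-strict pseudocontraction exactly when $\frac12(\kappa-\kappa^{-1})|\cot(n\vartheta/2)|\le\lambda$.

If $\vartheta/\pi$ is irrational, the cluster points of $\{S^n\}$ realize all angles, so (1.1) fails for every $\lambda<1$. If $\vartheta=2\pi/m$ with $m\ge3$, then (1.1) holds exactly when

$$\kappa\le\lambda\tan(\pi/m)+\sqrt{1+\lambda^2\tan^2(\pi/m)}.$$

Table 1 lists this bound, which tends to $1$ as the period grows.

**Table 1 The largest admissible axis ratio in Example 5.2**

| Period $m$ | $\lambda=0.2$ | $\lambda=0.5$ | $\lambda=0.8$ |
|---|---|---|---|
| 3 | 1.4047 | 2.1889 | 3.0944 |
| 4 | 1.2198 | 1.6180 | 2.0806 |
| 6 | 1.1221 | 1.3295 | 1.5634 |
| 12 | 1.0550 | 1.1429 | 1.2371 |
| 60 | 1.0105 | 1.0265 | 1.0428 |

The last example shows that $R$ need not be affine and that the assumption on the dimension of $K$ cannot be dropped.

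**Example 5.3** Fix $0<\lambda<1$ and $m\ge2$. Let $\varrho$ be the rotation of the closed unit disk $\mathbb D$ through $2\pi/m$. Choose a small closed disk $D\subset\mathbb D^\circ$ whose $m$ rotations are pairwise disjoint, and a nonzero smooth vector field $\psi$ with compact support in $D^\circ$. For small $\epsilon>0$, the mapping $\phi=I+\epsilon\psi$ is a diffeomorphism preserving $D$ and $\mathbb D$. Put $R_m=\phi^{-1}\varrho\phi$, so that $R_m^m=I$.

Let $\eta$ be the largest Lipschitz constant of $R_m^k-\varrho^k$, $0<k<m$. It tends to $0$ with $\epsilon$, so we can arrange that $\eta<2\sin(\pi/m)$ and

$$2\eta+\eta^2\le\lambda\big(2\sin(\pi/m)-\eta\big)^2.$$

For $0<k<m$, the mapping $R_m^k$ is $(1+\eta)$-Lipschitz, while $I-R_m^k$ multiplies distances by at least $2\sin(\pi/m)-\eta$. Hence all powers of $R_m$ are $\lambda$-strict pseudocontractions. For the same $k$, we have $R_m^k=\varrho^k\phi$ on $D$. This agrees with $\varrho^k$ on an open set but not everywhere, so $R_m^k$ is neither affine nor an isometry.

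Now let $C=\prod_{m\ge2}2^{-m}\mathbb D$, a compact convex subset of $\ell^2$, and define

$$S\big((z_m)_{m\ge2}\big)=\big(2^{-m}R_m(2^mz_m)\big)_{m\ge2}.$$

Summing over the coordinates shows that $S$ is a uniformly Lipschitz bijection satisfying (1.1) with $c_n=d_n=0$. Since $S^{n!}\to I$, its limit set is $C$. No power $S^n$, $n\ge1$, is an isometry, as any coordinate with $m>n$ shows. Thus $S$ has no representation (3.2) with $R$ periodic.

## References

1. Sahu, DR, Xu, HK, Yao, JC: Asymptotically strict pseudocontractive mappings in the intermediate sense. Nonlinear Anal. **70**, 3502–3511 (2009)
2. Liu, Q: Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings. Nonlinear Anal. **26**, 1835–1842 (1996)
3. Kim, TH, Xu, HK: Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions. Nonlinear Anal. **68**, 2828–2836 (2008)
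4. Watchararuangwit, C, Phuangphoo, P, Kumam, P: A hybrid projection method for solving a common solution of a system of equilibrium problems and fixed point problems for asymptotically strict pseudocontractions in the intermediate sense in Hilbert spaces. J. Inequal. Appl. **2012**, 252 (2012)
5. Edelstein, M: On non-expansive mappings of Banach spaces. Proc. Camb. Philos. Soc. **60**, 439–447 (1964)
6. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97–106 (1973)
7. Roehrig, SF, Sine, RC: The structure of ω-limit sets of nonexpansive maps. Proc. Am. Math. Soc. **81**, 398–400 (1981)
8. Venturini, S: On the orbits of not expansive mappings in metric spaces. arXiv:1304.1023 (2013)
9. Repovš, D, Ščepin, EV: A proof of the Hilbert–Smith conjecture for actions by Lipschitz maps. Math. Ann. **308**, 361–364 (1997)
10. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197–228 (1967)
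11. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
12. Brézis, H: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
13. Bredon, GE: Introduction to Compact Transformation Groups. Academic Press, New York (1972)
14. Freudenthal, H, Hurewicz, W: Dehnungen, Verkürzungen, Isometrien. Fundam. Math. **26**, 120–122 (1936)
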